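# The High-Rate Limit of Iterative Pre-Conditioning under Arbitrary Asynchrony: The Distributed Linear Least-Squares Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear least-squares problems with a unique solution in a server-agent network. Chakrabarti, Gupta and Chopra showed that iterative pre-conditioning reduces the error like $\rho^{T^2/2}$ in $T$ synchronous iterations with exact messages. We determine how far this can be improved when the agents send finitely many bits and act asynchronously. The server's messages and all local computations are free.

For every finite schedule and every assignment of bit budgets to the agents, the optimal worst-case number of correct bits is the value of an explicit linear program. This holds up to additive terms, in the accuracy and in the budgets, that do not depend on the budgets. The characterization is therefore exact in the high-rate limit. The lower bound covers all randomized algorithms, and an iteratively pre-conditioned algorithm attains it.

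Three consequences hold in this limit. With equal total budgets, a schedule is worth exactly $W$ synchronous iterations, where $W$ is a shortest-path length. Among rules for polling $m$ agents, even data-dependent ones, the cyclic order is then optimal, while long uniformly random orders lose a factor of about $\ln m$ in $W$. At a fixed rate with delay $\tau$, the optimal error exponent is proportional to $T(T+\tau)/\tau$ as long as $T/\tau$ is small compared with the dimension.

## 1 Introduction

A server is connected to $m\ge2$ agents. Agent $i$ holds a matrix $A^i\in\mathbb R^{n_i\times d}$ and a vector $B^i\in\mathbb R^{n_i}$. The agents can talk only to the server, which holds no data and must approximate
$$x^*=\arg\min_{x\in\mathbb R^d}\sum_{i=1}^m\tfrac12\|A^ix-B^i\|^2 .$$
Let $A$ and $B$ be the stacked data, and write
$$P^i=(A^i)^TA^i,\qquad q^i=(A^i)^TB^i,\qquad P=\sum_iP^i,\qquad N=\frac{d(d+1)}2 .$$
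We fix $\kappa\ge2$ and consider the class $\mathcal C$ of instances with
$$\kappa^{-1}I\preceq P\preceq I,\qquad \|B\|\le1,\qquad\|x^*\|\le1 .$$
The numbers $n_i$ are unrestricted. Norms are Euclidean or spectral, and $\log$ is to base 2.

### 1.1 Background: Iterative Pre-Conditioning

In the method of Chakrabarti, Gupta and Chopra [1], the server multiplies the aggregate gradient by a matrix $K(t)$ that converges linearly to $P^{-1}$. For $x(0)=0$ and $K(0)=0$, their Corollary 1 gives on $\mathcal C$
$$\|x(T)-x^*\|\le\kappa\,(\kappa\sqrt d)^T\rho^{T(T+1)/2},\tag{1}$$
where $\rho<1$ depends on $\kappa$. The exponent is quadratic because each iteration gains as many bits as the pre-conditioner has accumulated.

This guarantee assumes exact messages and a synchronous network. With exact messages there is nothing to bound from below: if $K(0)=I$, the first replies determine every $P^i$. We therefore count the bits that the agents send. We also drop synchrony, and ask for the best accuracy that any algorithm can reach on a given pattern of delays and participation.

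### 1.2 Related Work

Tsitsiklis and Luo [2] proved that two processors need order $d\log(1/\epsilon)$ bits to reach accuracy $\epsilon$. Alistarh and Korhonen [3] extended this to many machines. Vempala, Wang and Woodruff [4] and Ghadiri et al. [5] gave nearly tight total bit counts for several regression problems. These results do not describe how the cost depends on the order and staleness of the messages.

Arjevani and Shamir [6] proved that one round requires $\Omega(d^2)$ bits, and asked for multi-round bounds without structural assumptions. Lin, Kostina and Hassibi [7] found the optimal contraction factor of a class of quantized gradient methods with one worker. Known lower bounds for delays and partial participation [8, 9] restrict the algorithm to an oracle or span model. We know of no earlier characterization for arbitrary messages on an arbitrary schedule.

Our algorithm combines known ingredients: successively refined pre-conditioners [1, 10], quantized pre-conditioning and iterative refinement [5, 11], and local solves in the spirit of DANE [12]. Schedules are causal orders in the sense of Lamport [13]. The shortest stale path defined below is akin to the count of epochs used to analyze asynchronous iterations [14].

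The lower bound is our main contribution. It follows the pattern of pointer-chasing arguments [15]. Its resampling step is inspired by Drury's treatment of $k$-plane transforms [16], and conditioning on success is the change of measure of [17]. It also needs an entropy inequality for determinants, which we prove by Stein's method of analytic families [18]. For $d=1$, that inequality is the logarithmic Hardy–Littlewood–Sobolev inequality [19] with a non-sharp constant.

### 1.3 Summary of Our Contributions

All results concern the worst case over $\mathcal C$, and only the agents' bits are counted.

1. We associate a linear program with every schedule and budget. No algorithm exceeds its value by more than a budget-independent term (Theorem 1).
2. An iteratively pre-conditioned algorithm attains this value with a budget-independent number of extra bits (Theorem 2). The program is thus exact in the high-rate limit, for all $d$ and $m$ (Corollary 1).
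3. We solve the program for total budgets on any schedule, for polling, and for fixed-rate links with monotone delays (Corollaries 2–4). The last case identifies the sense in which the exponent in (1) is optimal.

### Paper Outline

Section 2 gives the model, the algorithm and the main theorems. Section 3 compares schedules. Section 4 proves the lower bound, and Section 5 summarizes. The remaining proofs are in Appendix A.

## 2 Proposed Algorithm and Its Optimality

### 2.1 Schedules, Budgets and the Linear Program

Agent $i$ sends $T_i\ge0$ messages, labelled $(i,1),\dots,(i,T_i)$. A **schedule** is a strict partial order $\prec$ on the messages in which $(i,k)\prec(i,k+1)$. Let $v_j(i,k)$ be the number of messages of agent $j$ that precede $(i,k)$. It is nondecreasing in $k$.

In an **algorithm**, message $(i,k)$ is any Borel function of agent $i$'s data, the preceding messages, and a shared random seed. The output $\hat x$ is any Borel function of all messages and the seed. The server has no data, so whatever it sends is a function of messages it has already received. The model therefore allows unlimited communication from the server.

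Messages are bit strings. Given the seed and the preceding messages, the possible values of a message form a prefix-free set. An algorithm **obeys the budgets** $0\le R_{i,1}\le\dots\le R_{i,T_i}$ if, on every instance, the first $k$ messages of agent $i$ have total length at most $R_{i,k}$.

Consider real variables $\ell_{i,k}$ and $p_{i,k}$, with $\ell_{i,0}=p_{i,0}=0$. For every message $(i,k)$, impose
$$\ell_{i,k}\ge\ell_{i,k-1},\qquad p_{i,k}\ge p_{i,k-1},\tag{2}$$
$$Np_{i,k}+d\,\ell_{i,k}\le R_{i,k},\tag{3}$$
$$\ell_{i,k}\le p_{i,k}+\ell_{j,v_j(i,k)}\qquad\text{for all }j\ne i.\tag{4}$$
Define
$$\Lambda=\max\Big\{\min_i\ell_{i,T_i}\ :\ (2),(3),(4)\text{ hold}\Big\}.$$

Informally, $p_{i,k}$ is the number of disclosed bits per entry of $P^i$. The variable $\ell_{i,k}$ is the number of disclosed bits per entry of agent $i$'s gradient at $x^*$. Constraint (4) says that an agent locates $x^*$ only as well as its worst information about another agent allows. A $p$-bit matrix then extends this accuracy by $p$ bits.

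A **stale path** of length $r\ge0$ is a sequence $(i_1,k_1),\dots,(i_{r+1},k_{r+1})$ such that $k_1=T_{i_1}$, $k_{r+1}=0$, and for every $s\le r$,
$$k_s\ge1,\qquad i_{s+1}\ne i_s,\qquad k_{s+1}=v_{i_{s+1}}(i_s,k_s).$$
Such a path starts at some agent's last message and repeatedly moves to the latest preceding message of another agent. It stops on choosing an agent that has not yet been heard. Let $W$ and $D$ be the smallest and largest lengths of a stale path.

### 2.2 Steps for Each Message

Fix a feasible point of (2)–(4), and put $\sigma=1/(4\kappa m)$. Message $(i,k)$ gives the server a **model** $(\hat P_{i,k},\hat q_{i,k})$ of the pair $(P^i,q^i)$. Given one model $(\hat P^j,\hat q^j)$ per agent, their **solution** is $K\sum_j\hat q^j$, with the pre-conditioner $K=(\sum_j\hat P^j)^{-1}$. If some agent has no model yet, the solution is $0$.

**Algorithm 1.** Message $(i,k)$ is produced in four steps.

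- *Step 1.* The server sends agent $i$ the sum of the models numbered $(j,v_j(i,k))$, $j\neq i$, or reports that one is missing. The agent computes the solution $w$ of these models together with its exact pair $(P^i,q^i)$.
- *Step 2.* The agent continues the bisection of $[-1,1]$ for each of the $N$ distinct entries of $P^i$, until it has sent $\lceil p_{i,k}+\log(d/\sigma)\rceil$ bits per entry. The midpoints form the symmetric matrix $\hat P_{i,k}$.
- *Step 3.* The agent rounds $q^i+(\hat P_{i,k}-P^i)w$ to the nearest point $\hat q_{i,k}$ of the grid $\sigma2^{-\ell_{i,k}}d^{-1/2}\mathbb Z^d$.
- *Step 4.* The agent sends the position of $\hat q_{i,k}$ relative to a prediction $\bar q$ that the server can also compute. For $k=1$, $\bar q=0$. For $k\ge2$,
$$\bar q=\hat q_{i,k-1}+(\hat P_{i,k}-\hat P_{i,k-1})\bar x,$$
where $\bar x$ is the solution of the latest models preceding $(i,k)$, including agent $i$'s own.

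The server outputs the solution of the final models.

As in [1], the server sends one matrix and one vector at a time. Each message costs $O(d^3)$ arithmetic operations once $(P^i,q^i)$ is formed. We make no attempt to minimize this cost.

### 2.3 Lower Bound and Convergence Guarantees

**Theorem 1.** *For all $m\ge2$ and $d\ge1$ there is a distribution $\mu$ on $\mathcal C$, with $d$ data points per agent, that has the following property. Fix any schedule and budgets. Suppose an algorithm obeys the budgets and satisfies $\|\hat x-x^*\|\le\epsilon$ with probability at least $\delta>0$ over $\mu$ and the seed. Then*
$$\log\frac1\epsilon\le\Lambda+19(D+1)\lambda,\qquad\text{where }\ \lambda=\log(2md)+\frac1d\log\frac1\delta .$$

The proof is in Section 4.

**Theorem 2.** *Run Algorithm 1 with an optimal point of the program. On every instance in $\mathcal C$, its output satisfies $\|\hat x-x^*\|\le2^{-\Lambda}$. The first $k$ messages of agent $i$ contain at most*
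$$R_{i,k}+(N+kd)\log(40\kappa md)$$
*bits.*

The proof is in Appendix A.2. The two theorems together give the exact high-rate limit.

**Corollary 1.** *Fix $d$, $m$, $\kappa$, a schedule and positive budgets $R_{i,k}$. Let $\epsilon^*(s)$ be the infimum of the errors that an algorithm obeying the budgets $sR_{i,k}$ can guarantee, with probability at least $1/2$, on every instance in $\mathcal C$. Then*
$$\log\frac1{\epsilon^*(s)}=s\Lambda+O(1)\qquad\text{as }s\to\infty.$$

This corollary and those in the next section are proved in Appendix A.3.

## 3 Comparisons between Schedules

### 3.1 Total Budgets

**Corollary 2.** *Suppose $R_{i,k}=R_i$ for all $k$. For $L>0$, put $p_i=(R_i-dL)/N$. Then $\Lambda\ge L$ if and only if every $p_i$ is nonnegative and every stale path satisfies*
$$p_{i_1}+\dots+p_{i_r}\ge L.$$
*In particular, if all $R_i$ equal $R$ and $W\ge1$, then*
$$\Lambda=\frac{R}{d+N/W}.\tag{5}$$

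A synchronous schedule with $T$ iterations has $W=T$. With equal total budgets, any schedule is therefore worth exactly $W$ synchronous iterations, however many messages it contains.

Unequal budgets allow the cost of pre-conditioning to be moved between agents. At most one agent can avoid that cost entirely, since a stale path may alternate between any two agents.

### 3.2 Polling

In a **polling schedule**, one agent speaks at each of $T\ge m$ steps and sees all earlier messages. Put $W_{\rm cyc}=\lfloor(T-1)/(m-1)\rfloor$.

**Corollary 3.**

1. *Every polling schedule has $W\le W_{\rm cyc}$, with equality for the cyclic order.*
2. *If the speakers are independent and uniform, then for fixed $m$ and $T\to\infty$,*
$$\frac WT\to\Big(m\sum_{j=1}^{m-1}\frac1j\Big)^{-1}\quad\text{in probability}.$$
3. *Suppose the server chooses each speaker using the earlier messages and the seed, and each agent sends at most $R$ bits in total. If the error is at most $\epsilon$ with probability at least $1/2$ on every instance, then*
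$$\log\frac1\epsilon\le\frac R{d+N/W_{\rm cyc}}+O(1),$$
*where the $O(1)$ term depends only on $d$, $m$ and $T$.*

Random polling thus loses a factor of about $\ln m$ in $W$, and at high rates no algorithm can recover it. This loss comes from paths that move among many agents. A path that alternates between two fixed agents has length about $T/m$ in both the cyclic and the random order.

### 3.3 Fixed-Rate Links with Delays

Let every agent send one message at each time $t=1,\dots,T$. The message at time $t$ sees the other agents' messages up to time $\varphi(t)=t-\tau(t)$, where $1\le\tau(t)\le t$. Put $\varphi(0)=\tau(0)=0$, and let $\varphi^r$ denote the $r$-fold iterate.

We allow $b$ bits per unit time for each of the $N+d$ entries of $(P^i,q^i)$. That is, $R_{i,t}=b(N+d)t$.

**Corollary 4.** *If $\tau$ and $\varphi$ are nondecreasing, then*
$$\Lambda=b\sum_{r\ge0}\theta^r\varphi^r(T),\qquad\theta=\frac{d+1}{d+3}.$$
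*One choice of parameters in Algorithm 1 attains this value for all $T$.*

For a constant delay, take $\tau(t)=\min\{\tau,t\}$. When $\tau$ divides $T$, the inequality $\theta^r\ge1-2r/(d+3)$ gives
$$\Lambda=\Big(1-O\Big(\frac T{\tau d}\Big)\Big)\,\frac{b\,T(T+\tau)}{2\tau}.\tag{6}$$
At the other extreme, $\Lambda/T\to b(d+3)/2$ as $T\to\infty$, whatever the constant delay. If instead $\tau(t)\ge ct$ for some $c>0$, then $\Lambda\le bT/c$, and the quadratic growth disappears.

For $\tau=1$, the leading term of (6) is the exponent of (1) with $\rho=2^{-b}$. Moreover, $\Lambda\le bT(T+1)/2$ for every $T$. By Theorem 1, any algorithm that meets the guarantee (1) needs
$$b\ge\log\frac1\rho-O\Big(\frac{\log(\kappa md)}T\Big).$$
By Theorem 2, the rate $b=\log(1/\rho)$ suffices for the leading term of that exponent when $T\ll d$, apart from the stated overhead. No fixed rate sustains (1) for all $T$.

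## 4 Proof of Theorem 1

We write $h$ for differential entropy and $I(\cdot\,;\cdot)$ for mutual information. A symmetric matrix is identified with its $N$ upper-triangular entries. The proof uses the following lemma, which is proved in Appendix A.1.

**Lemma 1.** *Let $X$ and $X'$ be independent symmetric $d\times d$ matrices with the same bounded, compactly supported density. Then*
$$\mathbb E\log|\det(X-X')|\ge\frac dN\,h(X)-16d\log(2d).$$

The proof of the theorem has three steps. Step I sets up the distribution. Step II bounds what one agent's messages can reveal about the solution. Step III turns this bound into a feasible point of the program.

**Step I: The hard distribution.** Let the upper-triangular entries of $P^i-\frac3{4m}I$ and the entries of $q^i$, for all $i$, be independent and uniform on $[-\frac1{4md},\frac1{4md}]$. Set $A^i=(P^i)^{1/2}$ and $B^i=(P^i)^{-1/2}q^i$. Then
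$$\frac1{2m}I\preceq P^i\preceq\frac1mI,\qquad\|q^i\|\le\frac1{4m}.$$
It follows that $\frac12I\preceq P\preceq I$, $\|B\|^2\le\frac18$ and $\|x^*\|\le\frac12$. This defines $\mu$ on $\mathcal C$.

Write $x=x^*$, $U^i=(P^i,q^i)$, $U=(U^1,\dots,U^m)$, and $U^{-i}=(U^j)_{j\ne i}$. Fix a seed for which the set $\Omega$ of successful inputs has $\mu(\Omega)\ge\delta$. **From now on, $U$ is uniform on $\Omega$.** Put $\eta=\log(1/\delta)$.

Call a set of messages *closed* if it contains all predecessors of its members. Let $\Pi$ be the contents of a closed set, possibly empty. Then $\Pi$ takes finitely many values. We record four facts.

(a) *If $Z$ and $Z'$ are disjoint sets of coordinates of $U$ and $|Z|\ge d$, then $h(Z\mid Z')\ge-|Z|\lambda$.*

Indeed, $h(U)\ge-m(N+d)\log(2md)-\eta$, while each coordinate has entropy at most $-\log(2md)$. The chain rule gives $h(Z\mid Z')\ge-|Z|\log(2md)-\eta$.

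(b) *$I(U^i;U^{-i}\mid\Pi)\le\eta$.*

The inputs that produce $\Pi=\pi$ form a product set $Q_\pi$, because the correctness of each message in $\pi$ is a condition on one agent's data. Given $\Pi=\pi$, the law of $U$ has relative entropy $\log(\mu(Q_\pi)/\mu(\Omega\cap Q_\pi))$ from the product measure $\mu(\cdot\mid Q_\pi)$. This bounds the conditional mutual information. By Jensen's inequality, its average over $\pi$ is at most $\log(1/\mu(\Omega))\le\eta$.

(c) *Given $U^{-i}$, the contents $\Pi$ are determined by agent $i$'s messages in $\Pi$.*

This follows by induction along $\prec$.

(d) *We have*
$$h(U^i\mid U^{-i},\Pi)\le h(P^i,x\mid U^{-i},\Pi),\qquad h(q^i\mid P^i,U^{-i})\le h(x\mid P^i,U^{-i}).$$

For fixed $P^i$ and $U^{-i}$, the vector $q^i=Px-\sum_{j\ne i}q^j$ is an affine function of $x$ with determinant $\det P\le1$. Both inequalities follow by a change of variables.

Each coordinate of $x$ lies in $[-\frac12,\frac12]$, so $h(x\mid U^{-i})\le0$. Together with (a) and (d), this gives
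$$-d\lambda\le h(x\mid U^{-i})\le0,\qquad h(P^i\mid x,U^{-i})\ge-(N+d)\lambda\ge-2N\lambda.\tag{7}$$

**Step II: An inequality for one agent.** We show that, for every closed set and every $i$,
$$h(x\mid U^{-i},\Pi)\ \ge\ h(x\mid U^i,\Pi)+\frac dN\,h(P^i\mid x,U^{-i},\Pi)-16d\lambda.\tag{8}$$

Let $y=P^ix-q^i$ be agent $i$'s gradient at the solution, and let $z=(x,y)$. For any $j\ne i$, replacing the coordinates $(q^i,q^j)$ of $U$ by $(x,y)$ is a change of variables with Jacobian $\det P\in[2^{-d},1]$. Hence $(P^i,z)$ has a bounded, compactly supported density given $\Pi$. The same is true of $(P^i,x,U^{-i})$. Thus the entropies of these vectors and their marginals are finite, and Lemma 1 applies to almost every conditional law of $P^i$ given $(z,\Pi)$.

Put
$$h_1=h(P^i\mid z,\Pi),\qquad h_2=h(P^i\mid x,U^{-i},\Pi).$$
Since $y=-\sum_{j\ne i}(P^jx-q^j)$, the vector $z$ is a function of $(x,U^{-i})$. Therefore $h_1\ge h_2$.

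The map $(P^i,q^i,x)\mapsto(P^i,x,y)$ preserves volume, so
$$h(U^i\mid\Pi)+h(x\mid U^i,\Pi)=h(z\mid\Pi)+h_1.\tag{9}$$

Let $P'$ be a conditionally independent copy of $P^i$ given $(z,\Pi)$, and set $U'=(P',P'x-y)$. Thus $U'$ describes a second local cost with the same gradient $y$ at the same point $x$. Given $\Pi$, it has the same law as $U^i$.

The map $(P^i,P',x,y)\mapsto(U^i,U')$ has Jacobian $|\det(P^i-P')|$. It is injective where this determinant is nonzero, which holds almost surely. Subadditivity, a change of variables and Lemma 1 give
$$
\begin{aligned}
2h(U^i\mid\Pi)&\ge h(U^i,U'\mid\Pi)\\
&=h(z\mid\Pi)+2h_1+\mathbb E\log|\det(P^i-P')|\\
&\ge h(z\mid\Pi)+\Big(2+\frac dN\Big)h_1-16d\log(2d).
\end{aligned}
$$
Subtracting (9) and using $h_1\ge h_2$, we obtain
$$h(U^i\mid\Pi)\ge h(x\mid U^i,\Pi)+\Big(1+\frac dN\Big)h_2-16d\log(2d).\tag{10}$$
On the other hand, (b) and (d) give
$$h(U^i\mid\Pi)\le h(U^i\mid U^{-i},\Pi)+\eta\le h(x\mid U^{-i},\Pi)+h_2+\eta.\tag{11}$$
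Since $16d\log(2d)+\eta\le16d\lambda$, inequalities (10) and (11) imply (8).

**Step III: A feasible point.** Let $Y_{i,k}$ be the first $k$ messages of agent $i$, and define
$$\ell_{i,k}=\frac1d\,I(x;Y_{i,k}\mid U^{-i}),\qquad p_{i,k}=\frac1N\,I(P^i;Y_{i,k}\mid x,U^{-i}).$$
These numbers vanish at $k=0$ and satisfy (2). By the chain rule,
$$d\,\ell_{i,k}+Np_{i,k}=I(x,P^i;Y_{i,k}\mid U^{-i}).$$
Given $U^{-i}$, the possible concatenations $Y_{i,k}$ form a prefix-free set of strings of length at most $R_{i,k}$. There are at most $2^{R_{i,k}}$ of them, so (3) holds.

Now let $\Pi$ consist of message $(i,k)$ and its predecessors. Fix $j\ne i$, and put $v=v_j(i,k)$. By (c) and (7),
$$
\begin{aligned}
h(x\mid U^{-i},\Pi)&=h(x\mid U^{-i})-d\,\ell_{i,k}\le-d\,\ell_{i,k},\\
h(P^i\mid x,U^{-i},\Pi)&=h(P^i\mid x,U^{-i})-Np_{i,k}\ge-N(2\lambda+p_{i,k}),\\
h(x\mid U^i,\Pi)&\ge h(x\mid U^{-j},\Pi)=h(x\mid U^{-j})-d\,\ell_{j,v}\ge-d(\lambda+\ell_{j,v}).
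\end{aligned}
$$
The last line uses the fact that $U^i$ is part of $U^{-j}$. Substituting these bounds in (8) gives
$$\ell_{i,k}\le p_{i,k}+\ell_{j,v_j(i,k)}+19\lambda\qquad\text{for all }j\ne i.\tag{12}$$

To remove the slack, set $\ell'_{i,0}=0$ and define, along $\prec$,
$$\ell'_{i,k}=\min\Big\{\ell_{i,k},\ p_{i,k}+\min_{j\ne i}\ell'_{j,v_j(i,k)}\Big\}.$$
The quantities $\ell_{i,k}$, $p_{i,k}$ and $v_j(i,k)$ are nondecreasing in $k$. By induction, so is $\ell'_{i,k}$. Hence $(\ell',p)$ satisfies (2)–(4).

By (12), the difference $\ell_{i,k}-\ell'_{i,k}$ is at most $19\lambda$ plus the largest such difference among the pairs $(j,v_j(i,k))$, $j\neq i$. Following these pairs from $(i,T_i)$ traces a stale path. Therefore
$$\min_i\ell_{i,T_i}\le\Lambda+19D\lambda.\tag{13}$$

Finally, let $\Pi$ contain all messages. On $\Omega$, the vector $x$ lies within $\epsilon$ of a function of $\Pi$, so $h(x\mid U^{-i},\Pi)\le d\log(2\epsilon)$. By (c) and (7),
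$$\ell_{i,T_i}\ge\log(1/\epsilon)-\lambda-1\qquad\text{for every }i.$$
Since $\lambda\ge1$, this and (13) prove the theorem. ∎

## 5 Summary

At high rates, one linear program describes the best worst-case accuracy on every asynchronous schedule. The bits sent by an agent divide into information about the solution and information about its own matrix. The second part limits how much progress each exchange can make. An iteratively refined pre-conditioner attains this limit for every schedule and every assignment of budgets.

The additive terms leave the low-rate regime undetermined, where only $O(\log(\kappa md))$ bits per matrix entry are available. We also do not determine the optimum when the server's bits are counted, when each agent has fewer than $d$ data points, or when the solution is not unique.

## Appendix A: Other Proofs

### A.1 Proof of Lemma 1

The statement does not depend on the base of the logarithm, so we use natural logarithms here. Put $\nu_0=(d+1)/2=N/d$. We use two classical facts.

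First, let $\operatorname{Re}\nu>(d-1)/2$, and let $Z$ be complex symmetric with $\operatorname{Re}Z\succ0$. By [20, Theorems 2.1.11 and 2.1.12],
$$\int_{S\succ0}e^{-\operatorname{tr}(ZS)}(\det S)^{\nu-\nu_0}\,dS=\Gamma_d(\nu)(\det Z)^{-\nu},\tag{14}$$
where
$$\Gamma_d(\nu)=\pi^{d(d-1)/4}\prod_{j=1}^d\Gamma\Big(\nu-\frac{j-1}2\Big).$$
Second, by [21, (5.6.7)],
$$|\Gamma(a+\mathrm i\omega)|\ge\Gamma(a)(\cosh\pi\omega)^{-1/2}\qquad\text{for }a\ge\tfrac12.\tag{15}$$

Let $f$ be the density, and fix $\gamma>0$. Let $\xi_1,\dots,\xi_d$ be the eigenvalues of $\Delta=X-X'$. Using principal logarithms, put
$$\det(\gamma I-\mathrm i\Delta)^{-\nu}=\exp\Big(-\nu\sum_j\operatorname{Log}(\gamma-\mathrm i\xi_j)\Big).$$
This is the branch that appears in (14). Define
$$F(\nu)=\iint_{f(X)f(X')>0}\big(f(X)f(X')\big)^{1-\nu/(d+1)}\det(\gamma I-\mathrm i\Delta)^{-\nu}\,dX\,dX'.$$
Since $f$ is bounded and compactly supported, $F$ is holomorphic for $\operatorname{Re}\nu<d+1$. We have $F(0)=1$ and
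$$\operatorname{Re}F'(0)=\frac{h(X)}{\nu_0}-\frac12\,\mathbb E\ln\det(\gamma^2I+\Delta^2).\tag{16}$$

*Bounds on the strip $0\le\operatorname{Re}\nu\le\nu_0$.* Write $\omega=\operatorname{Im}\nu$ and $u=d\omega$. The sum $\Theta=\sum_j\arg(\gamma-\mathrm i\xi_j)$ satisfies $|\Theta|\le\pi d/2$. Hence $|F(\nu)|\le Ce^{\pi|u|/2}$ on the strip, for some $C$ depending on $f$, $\gamma$ and $d$.

Exchanging $X$ and $X'$ reverses the sign of $\Theta$. On the left edge of the strip, therefore,
$$|F(\mathrm i\omega)|\le\mathbb Ee^{\omega\Theta}=\mathbb E\cosh(\omega\Theta)\le\cosh(\pi u/2).\tag{17}$$

On the right edge, the function $\psi=f^{1-\nu/(d+1)}$ satisfies $|\psi|^2=f$. Put $\hat\psi(S)=\int\psi(X)e^{\mathrm i\operatorname{tr}(XS)}dX$. By (14) and Fubini's theorem,
$$F(\nu)=\frac1{\Gamma_d(\nu)}\int_{S\succ0}e^{-\gamma\operatorname{tr}S}(\det S)^{\mathrm i\omega}\,\hat\psi(S)\hat\psi(-S)\,dS.$$
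Plancherel's theorem gives $\int|\hat\psi|^2dS=2^{d-N}(2\pi)^N\le(2\pi)^N$. Inequality (15), with $\Gamma(a)\ge\frac12$ for $a\ge1$, gives $|\Gamma_d(\nu)|\ge2^{-d}e^{-\pi|u|/2}$. By the Cauchy–Schwarz inequality,
$$|F(\nu_0+\mathrm i\omega)|\le(4\pi)^Ne^{\pi|u|/2}.\tag{18}$$

*Removing the growth.* Put $\zeta=1+d\nu=a+\mathrm iu$, where $1\le a\le N+1$, and define
$$G(\nu)=F(\nu)\exp(4\zeta\operatorname{Log}\zeta).$$
Differentiation in $u$ shows that
$$4\operatorname{Re}(\zeta\operatorname{Log}\zeta)=4a\ln a-4\int_0^{|u|}\arctan\frac sa\,ds\le4a\ln a+\pi a-\pi|u|.$$
Thus $G$ is bounded on the strip.

On the left edge, $a=1$. For $s\ge0$,
$$\frac\pi2\tanh\frac{\pi s}2\le\pi\min\{s,1\}\le4\arctan s.$$
Integrating this inequality and using (17) gives $|G|\le1$ there.

On the right edge, $a=N+1\le\min\{2N,2d^2\}$. By (18),
$$\ln|G|\le N\ln(4\pi)+4a\ln a+\pi a\le N\big(9+8\ln(2d^2)\big).$$

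Hadamard's three-lines theorem now gives
$$\ln|G(s)|\le sd\big(9+8\ln(2d^2)\big)\qquad\text{for }0\le s\le\nu_0.$$
Since $G(0)=1$ and $G'(0)=F'(0)+4d$, dividing by $s$ and letting $s\downarrow0$ yields
$$\operatorname{Re}F'(0)\le d\big(5+8\ln(2d^2)\big)\le16d\ln(2d).$$
Substitute (16) and let $\gamma\downarrow0$. Monotone convergence proves the lemma. ∎

### A.2 Proof of Theorem 2

For a model $(\hat P^j,\hat q^j)$ of agent $j$, define its gradient error at the solution by
$$e^j=(\hat P^j-P^j)x^*-(\hat q^j-q^j).$$
Suppose one model per agent satisfies $\|\hat P^j-P^j\|\le\sigma$ and $\|e^j\|\le2\sigma2^{-\ell}$. Then $\sum_j\hat P^j\succeq I/(2\kappa)$. Their solution $\tilde x$ satisfies $(\sum_j\hat P^j)(x^*-\tilde x)=\sum_je^j$, so
$$\|\tilde x-x^*\|\le4\kappa m\sigma2^{-\ell}=2^{-\ell}.\tag{19}$$
If a model is missing, (19) holds with $\ell=0$, because $\|x^*\|\le1$.

*Accuracy.* We prove by induction along $\prec$ that
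$$\|\hat P_{i,k}-P^i\|\le\sigma2^{-p_{i,k}},\qquad\|e_{i,k}\|\le2\sigma2^{-\ell_{i,k}}.\tag{20}$$
The first bound follows from Step 2, since the spectral norm is at most $d$ times the largest absolute entry.

For the second, put $a_{i,k}=\min_{j\ne i}\ell_{j,v_j(i,k)}$. By (19), $\|w-x^*\|\le2^{-a_{i,k}}$. The error $e_{i,k}$ equals $(\hat P_{i,k}-P^i)(x^*-w)$ plus a rounding error of norm at most $\sigma2^{-\ell_{i,k}}$. Constraint (4) gives $p_{i,k}+a_{i,k}\ge\ell_{i,k}$, which proves (20).

Applying (19) to the final models gives $\|\hat x-x^*\|\le2^{-\Lambda}$.

*Bits.* Through message $k$, Step 2 uses at most $N(p_{i,k}+\log(8\kappa md))$ bits.

For $k=1$, the bounds $\|q^i\|\le1$ and (20) give $\|\hat q_{i,1}\|\le2$. Each coordinate is therefore one of at most $5\sqrt d\,2^{\ell_{i,1}}/\sigma$ grid points. Step 4 uses at most $d(\ell_{i,1}+\log(40\kappa md))$ bits.

For $k\ge2$,
$$\hat q_{i,k}-\bar q=(\hat P_{i,k}-\hat P_{i,k-1})(x^*-\bar x)-e_{i,k}+e_{i,k-1}.$$
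By (19), $\|\bar x-x^*\|\le2^{-\min\{a_{i,k},\,\ell_{i,k-1}\}}$. Also,
$$p_{i,k-1}+a_{i,k}\ge p_{i,k-1}+a_{i,k-1}\ge\ell_{i,k-1}.$$
With (20), these give $\|\hat q_{i,k}-\bar q\|\le6\sigma2^{-\ell_{i,k-1}}$. Each coordinate is thus one of at most $13\sqrt d\,2^{\ell_{i,k}-\ell_{i,k-1}}$ grid points known to the server. Step 4 uses at most $d(\ell_{i,k}-\ell_{i,k-1}+\log(26\sqrt d))$ bits.

The first $k$ messages therefore contain at most
$$Np_{i,k}+d\,\ell_{i,k}+(N+kd)\log(40\kappa md)$$
bits. Constraint (3) completes the proof. ∎

### A.3 Proofs of the Corollaries

**Corollary 1.** The value of the program is homogeneous in the budgets. Theorem 1 with $\delta=1/2$ gives $\log(1/\epsilon^*(s))\le s\Lambda+O(1)$.

Choose $s_0$ such that $s_0R_{i,k}\ge(N+kd)\log(40\kappa md)$ for every message. For $s\ge s_0$, Theorem 2 with budgets $(s-s_0)R_{i,k}$ gives $\log(1/\epsilon^*(s))\ge(s-s_0)\Lambda$. ∎

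**Corollary 2.** Suppose a feasible point has value at least $L$. Then (2) and (3) give $0\le p_{i,k}\le p_{i,T_i}\le p_i$. Summing (4) along a stale path gives $L\le p_{i_1}+\dots+p_{i_r}$.

Conversely, for $k\ge1$ put $p_{i,k}=p_i$ and
$$\ell_{i,k}=\min\Big\{L,\ p_i+\min_{j\ne i}\ell_{j,v_j(i,k)}\Big\}.$$
This point is feasible, with (2) following by induction along $\prec$. The value $\ell_{i,T_i}$ is the minimum of $L$ and the sums $p_{i_1}+\dots+p_{i_r}$ over stale paths starting at $(i,T_i)$. It therefore equals $L$.

For equal budgets, the condition becomes $W(R-dL)/N\ge L$, which gives (5). ∎

**Corollary 3.** Let $\phi(t)$ be the largest $s$ such that every agent speaks during steps $s,\dots,t$. Put $\phi(t)=0$ if there is no such $s$. This function is nondecreasing.

The earliest step at which a stale path can start is $\phi(T)$. From step $t$, the earliest step to which it can move is $\phi(t)$. Here step $0$ stands for the end of the path. By monotonicity, always making the earliest choice gives a shortest path. Hence
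$$W=\min\{r\ge0:\phi^{r+1}(T)=0\}.$$

We always have $\phi(t)\le\max\{t-(m-1),0\}$, with equality for the cyclic order. This proves part 1.

For part 2, read the speakers backwards from step $T$, extending them to an infinite independent sequence. The successive backward jumps are independent and identically distributed. Each is the time needed to collect $m$ coupons when one is already held, so its mean is $\sum_{j=1}^{m-1}m/j$. The law of large numbers gives the claim.

For part 3, there are at most $m^T$ polling orders. For one of them, the algorithm follows that order and succeeds with probability at least $m^{-T}/2$ under $\mu$. Simulate the algorithm on this fixed order, and send empty messages from the first step at which it would deviate. Every speaker can detect a deviation from the earlier messages and the seed, so the simulation is a valid algorithm that obeys the budgets.

Apply Theorem 1 with $\delta=m^{-T}/2$ and $D\le T$. Part 1 and (5) finish the proof; if $W=0$, then $\Lambda=0$. ∎

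**Corollary 4.** Note that $\theta=N/(N+d)$. Eliminating $p_{i,t}$ between (3) and (4) gives
$$\ell_{i,t}\le bt+\theta\,\ell_{j,\varphi(t)}\qquad\text{for }j\ne i.$$
Iterating this inequality bounds $\Lambda$ by the stated sum.

For equality, give every agent the values
$$\ell_t=b\sum_{r\ge0}\theta^r\varphi^r(t),\qquad p_t=\ell_t-\ell_{\varphi(t)}=b\sum_{r\ge0}\theta^r\tau(\varphi^r(t)).$$
Both are nondecreasing, because $\varphi$ and $\tau$ are. Constraint (4) holds with equality. So does (3), since
$$Np_t+d\,\ell_t=(N+d)\big(\ell_t-\theta\ell_{\varphi(t)}\big)=b(N+d)t.$$
These values do not depend on $T$. ∎
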